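# Optimism of Generalized Linear Models under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with $d$ parameters looks better on its $n$ training observations than on new ones. Classical calculations put this optimism at order $d/n$, on top of a sampling error of order $n^{-1/2}$, but they need a regular model or a well-behaved design. Without such conditions, the available bound for logistic regression has been the Vapnik-Chervonenkis rate $\sqrt{d/n}$. We close this gap up to logarithmic factors. For every distribution and every convex penalty, the training and test averages of any bounded Lipschitz function of the fitted probability differ by $\tilde O(n^{-1/2}+d/n)$ with high probability. Neither the features nor the coefficients need to be bounded, and a matching example determines the dependence on the Lipschitz constant. The general theorem also covers the least squares, probit, Poisson, Huber and exponential losses. Its consequences include multiaccuracy over $M$ groups from $\tilde O(d/\epsilon+\log M/\epsilon^2)$ observations, and type I error control without sample splitting.

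## 1 Introduction

Generalized linear models are used wherever predictions guide decisions. Clinical risk scores and credit scores are commonly logistic regressions, and so is the last layer of many neural classifiers. A basic question about such a fit is how much better it looks on its training data than it will on new data.

We first fix notation. Let $Z_1,\dots,Z_n$ be drawn from a distribution $P$, and let $P_n$ be their empirical distribution. An observation $z$ carries a feature vector $x\in\mathbb R^d$ and a convex loss $\rho_z:\mathbb R\to\mathbb R$. Given a convex penalty $\Omega$, possibly zero, the estimator is

$$\hat\theta\in\arg\min_\theta\ \sum_{i=1}^n\rho_{Z_i}(X_i^\top\theta)+\Omega(\theta).\tag{1.1}$$

Logistic regression has $z=(x,y)$ with $y\in\{0,1\}$ and $\rho_z(u)=\log(1+e^u)-yu$. A *criterion* is a bounded measurable function $g(z,u)$ of an observation and its linear predictor, such as the Brier score or the residual within a subgroup. Its *optimism* is

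$$\Gamma(g)=P\,g(z,x^\top\hat\theta)-P_n\,g(z,x^\top\hat\theta).\tag{1.2}$$

### 1.1 Two answers for the size of optimism

The classical answer goes back to Akaike (1973), and to Efron (1986) for general criteria in logistic regression. In a regular model, a smooth criterion has mean optimism of order $d/n$ and fluctuations of order $n^{-1/2}$. Overfitting is then no larger than sampling error until $d$ reaches $\sqrt n$. Modern analyses of logistic regression allow $d$ to grow, under Gaussian features (Sur and Candès, 2019; Bai et al., 2021) or under tail and curvature conditions (Ostrovskii and Bach, 2021; Chardon et al., 2024).

The other answer comes from uniform convergence (Vapnik and Chervonenkis, 1971; Talagrand, 1994). It holds for every $P$, but it gives only $\sqrt{d/n}$. At $d=\sqrt n$, the two answers are $n^{-1/2}$ and $n^{-1/4}$.

### 1.2 Distribution-free optimism bounds

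To our knowledge, it has been open which answer is correct in the worst case, even for logistic regression. We seek two guarantees, each holding with high probability for every $P$, up to logarithmic factors:

- (I) a criterion that increases with the error has optimism at least $-O(n^{-1/2})$, whatever the dimension.
- (II) a smooth criterion has absolute optimism $O(n^{-1/2}+d/n)$.

The usual route to (II) expands the estimator around a population minimizer. For arbitrary $P$ this route is closed, since the population risk may be infinite and a few high-leverage observations may determine the fit.

### 1.3 Stability and compression approaches

An estimator with uniform stability $\gamma$ has optimism $\tilde O(\gamma+n^{-1/2})$ (Feldman and Vondrák, 2019; Bousquet et al., 2020). For (1.1), uniform stability is obtained from bounded features and a strongly convex penalty (Bousquet and Elisseeff, 2002). Exp-concavity gives average stability of order $d/n$ (Koren and Levy, 2015), but for the logistic loss the constant is exponential in the range of the linear predictor. Hazan et al. (2014) showed that proper learners cannot avoid this constant in fast rates for the excess risk. Improper estimators can (Mourtada and Gaïffas, 2022), but they are no longer (1.1).

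Stable compression schemes also have sharp distribution-free guarantees (Hanneke and Kontorovich, 2021; Campi and Garatti, 2023; Garatti and Campi, 2026). These apply to support vector methods, where observations outside the compression set have no effect on the fit. In logistic regression every observation has an effect. For quantile regression, Duchi (2025) bounds the coverage error by uniform convergence, and Gibbs et al. (2025) read the leave-one-out coverage from the signs of the dual variables. Our criteria depend on the sizes of the residuals as well as their signs.

### 1.4 Contribution

We prove (I) for all differentiable convex losses. We prove (II) whenever the positive and negative parts of $\rho_z'$ are log-concave. For logistic regression and criteria of bounded variation that are $\Lambda$-Lipschitz in the fitted probability, we show that the worst-case optimism is

$$n^{-1/2}+\min\{\Lambda d/n,\ \sqrt{d/n}\}$$

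up to a factor $\log^2n$.

The proof expresses an exponential moment of the optimism as the expected number of solutions of a random self-consistency problem. Convexity makes the solution unique for one tail. For the other tail uniqueness fails, and the main step is to show that the expected number of solutions stays bounded. The uniqueness argument is related to the probabilistic proof of set-pair inequalities (Tuza, 1987) and to unique sink orientations (Szabó and Welzl, 2001). The main step uses sensitivities (Langberg and Schulman, 2010) at many scales, as in the sparsification of regression problems (Musco et al., 2022; Jambulapati et al., 2024).

Section 2 develops the method and states the main theorem. Section 3 gives applications and the matching lower bound, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Methods

We begin with the assumptions and two classes of criteria. We then describe the marking procedure and apply it to each tail.

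### 2.1 Notations and definitions

Throughout, $n\ge2$, $\delta\in(0,1)$ and $L=\log(n/\delta)$. The letters $c$ and $C$ denote positive absolute constants. We call $\psi_z=\rho_z'$ the *score*.

**Assumption 1.** The observations are i.i.d. Each $\rho_z$ is convex and differentiable, and $\rho_z(u)$ is jointly measurable. The penalty $\Omega:\mathbb R^d\to(-\infty,\infty]$ is nonrandom, proper and convex. The estimator $\hat\theta$ is any measurable choice of minimizer.

A minimizer may fail to exist, as in unpenalized logistic regression on separable data. In that case, "with probability at least $1-\delta$" means that the event on which a minimizer exists and the bound fails has probability at most $\delta$. Our bounds do not depend on $\Omega$, so an arbitrarily weak ridge penalty removes the issue.

**Assumption 2.** For every $z$, the functions $(\psi_z)_+$ and $(\psi_z)_-$ are log-concave.

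This condition concerns only the loss. Appendix B verifies it for the standard examples.

**Definition 2.1 (outward criterion).** A criterion $G$ with values in $[0,1]$ is *outward* if $G(z,\cdot)$ is nondecreasing and $G(z,u)=0$ whenever $\psi_z(u)\le0$.

The false positive indicator of logistic regression is an example. Reversing the signs of $x$ and $u$ leaves $\hat\theta$ and both assumptions unchanged. Hence every statement about outward criteria also holds for their mirror images.

**Definition 2.2 (regular criterion).** For $\Lambda,K\ge1$, the class $\mathcal G(\Lambda,K)$ consists of the criteria $g$ with $|g|\le1$ such that each $g(z,\cdot)$ is absolutely continuous with total variation at most one, and at almost every $u$ with $\partial_ug(z,u)\neq0$,

$$|\partial_ug(z,u)|\le\Lambda\,\frac{\psi_z'(u)}{|\psi_z(u)|},\qquad \frac1K\le\frac{\psi_z(u)^2}{\psi_z'(u)}\le K.\tag{2.1}$$

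The first inequality says that $g$ changes no faster than $\Lambda\log|\psi_z|$. In a canonical generalized linear model, the ratio in the second is the squared Pearson residual. That inequality restricts only where the criterion may vary, and the data may fall anywhere. The constant $K$ will enter through its logarithm.

### 2.2 Marking procedure

Fix observations $z_1,\dots,z_N$ with $N\ge2$, and an outward criterion $G$. Let $\mathcal S$ be a family of subsets of $\{1,\dots,N\}$. For each $S\in\mathcal S$, let $\theta_S$ minimize $\sum_{i\in S}\rho_{z_i}(x_i^\top\theta)+\Omega(\theta)$. Write

$$\psi_i=\psi_{z_i},\qquad u_i^S=x_i^\top\theta_S,\qquad r_i^S=\psi_i(u_i^S),\qquad G_i^S=G(z_i,u_i^S).$$

**Definition 2.3 (marking procedure).** Let $t\in[-1,1]$.

- **Step 1.** Independently, declare each index *marked* with probability $|t|/2$, *fixed* with probability $(1-t_-)/2$, and *absent* otherwise.
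- **Step 2.** Draw independent uniform variables $\xi_i$ on $(0,1)$. Call $i$ *high at $S$* if $\xi_i<G_i^S$, and *low at $S$* otherwise.
- **Step 3.** Call $S$ *consistent* if it consists exactly of the fixed indices and of the marked indices that are high at $S$ (when $t\ge0$) or low at $S$ (when $t<0$).

Let $E_S$ be the event that $S$ is consistent. It imposes one condition on each index, and these conditions are independent. Therefore

$$\mathbb P(E_S)=2^{-N}\prod_{i\in S}(1+tG_i^S)\prod_{i\notin S}(1-tG_i^S).\tag{2.2}$$

The sum of (2.2) over $S$ acts as an exponential moment of the difference between training and test performance under a random split. It is also the expected number of consistent sets. The next lemma lets us compare two such sets.

**Lemma 2.1.** For $S,S'\in\mathcal S$, put $\tau_i=u_i^{S'}-u_i^S$. Then

$$0\le\sum_{i\in S\cap S'}(r_i^{S'}-r_i^S)\tau_i\le\sum_{i\in S\setminus S'}r_i^S\tau_i-\sum_{i\in S'\setminus S}r_i^{S'}\tau_i.\tag{2.3}$$

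**Proposition 2.1.** For any outward criterion and any $t\in[0,1]$, we have $\sum_{S\in\mathcal S}\mathbb P(E_S)\le1$.

For $t<0$ there can be several consistent sets. An observation may be low because it was used in the fit, and high once it is left out. We must show that few observations can move their own predictions in this way.

### 2.3 Sensitivities

The middle sum in (2.3) measures how strongly the common observations resist a change in the fit. Assumption 2 gives a symmetric lower bound on each of its terms.

**Lemma 2.2.** Let $\psi$ be a score that satisfies Assumption 2. Fix $u$, put $r=\psi(u)$, and define

$$h(\tau)=r|\tau|\Big\{1-\frac r{\psi(u+|\tau|)}\Big\}\ \text{ if }r>0,\qquad h\equiv0\ \text{ if }r\le0.\tag{2.4}$$

For all $\tau\in\mathbb R$ and $\lambda\in[0,1]$,

(a) $0\le h(\tau)\le\min[\tau\{\psi(u+\tau)-r\},\ r_+|\tau|]$;

(b) $\lambda^2h(\tau)\le h(\lambda\tau)\le\lambda h(\tau)$.

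Given $S$, let $h_i$ be the function (2.4) for $(\psi_i,u_i^S)$, and let $H(\Delta)=\sum_{i\in S}h_i(x_i^\top\Delta)$. The *sensitivity* of $i\in S$ at scale $\eta>0$ is

$$s_i(\eta)=\eta^{-1}\sup\{h_i(x_i^\top\Delta):H(\Delta)\le\eta\}\in[0,1].$$

**Lemma 2.3.** For every $S$ and $\eta$, we have $\sum_{i\in S}s_i(\eta)\le d$.

This is the analogue of the fact that least squares leverages sum to at most $d$.

### 2.4 Optimism bounds

Lemma 2.3 controls one scale at a time, and unbounded features can produce arbitrarily many scales. Large scales reduce to a single one by Lemma 2.2(b). At very small scales, two fits give the same high/low labels to all their common observations, and a combinatorial argument applies. Only logarithmically many scales lie in between.

**Proposition 2.2.** Let Assumption 2 hold, and let $G\in\mathcal G(\Lambda,K)$ be outward with $G(z,-\infty)=0$. If $-c/\{\Lambda d\log(NK\Lambda)\}\le t<0$, then $\sum_{S\in\mathcal S}\mathbb P(E_S)\le4$.

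The two propositions yield the main theorem.

**Theorem 2.1 (distribution-free optimism bounds).** Let Assumption 1 hold.

(I) For any outward criterion $G$, with probability at least $1-\delta$,

$$\Gamma(G)\ge-C\sqrt{L/n}.$$

(II) If Assumption 2 also holds, then for any $g\in\mathcal G(\Lambda,K)$, with probability at least $1-\delta$,

$$|\Gamma(g)|\le C\Big\{\sqrt{\frac Ln}+\frac{\Lambda d\log(nK)\,L}{n}\Big\}.$$

Part (II) has the form of the best known bound for an algorithm with uniform stability $\Lambda d/n$ (Bousquet et al., 2020), with $L$ in place of $\log(1/\delta)$. It requires no moments, no correct model and no regularization.

## 3 Applications and sharpness

### 3.1 Logistic regression

Let $\hat p=\sigma(x^\top\hat\theta)$ with $\sigma(u)=1/(1+e^{-u})$, and write criteria as functions of $(z,p)$. For $\Lambda\ge1$, let $\mathcal L(\Lambda)$ contain the criteria with $|g|\le1$ that are $\Lambda$-Lipschitz in $p$ and have total variation at most one. The Brier score $(y-p)^2$ belongs to $\mathcal L(2)$. Put

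$$\kappa(\Lambda)=C\Big\{\sqrt{\frac Ln}+\frac{\Lambda d\,L\log n}{n}\Big\},$$

where $C$ is a sufficiently large absolute constant.

**Corollary 3.1.** For any $g\in\mathcal L(\Lambda)$, we have $|\Gamma(g)|\le\kappa(\Lambda)$ with probability at least $1-\delta$.

**Theorem 3.1 (worst-case optimism).** Let $1\le d\le n$ and $\varrho=n^{-1/2}+\min\{\Lambda d/n,\sqrt{d/n}\}$. Then

$$c\,\varrho\le\sup\mathbb E|\Gamma(g)|\le C\varrho\log^2n.$$

The supremum is over all $P$, all $g\in\mathcal L(\Lambda)$, and all penalties for which a minimizer always exists.

Thus the uniform convergence rate is attained only by criteria whose slope is nearly $\sqrt{n/d}$ or more. For these, smoothness no longer helps.

Part (I) of Theorem 2.1 lets many criteria share a single $d/n$ term.

**Corollary 3.2 (multiaccuracy and calibration).** Each of the following holds with probability at least $1-\delta$.

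(a) For fixed functions $w_1,\dots,w_M$ of $z$ with values in $[-1,1]$,

$$\max_k\big|(P-P_n)\,w_k(z)(y-\hat p)\big|\le C\sqrt{\frac{\log M}n}+\kappa(1).$$

(b) Simultaneously for all $\varphi:\{0,1\}\times[0,1]\to[-1,1]$ that are 1-Lipschitz in $p$,

$$|(P-P_n)\,\varphi(y,\hat p)|\le\kappa(1).$$

When $w_k$ lies in the span of the unpenalized features, the score equations make its training average in (a) zero. Logistic regression is then $\epsilon$-multiaccurate, in the sense of Hébert-Johnson et al. (2018), with $\tilde O(d/\epsilon+\log M/\epsilon^2)$ observations. Uniform convergence asks for $d/\epsilon^2$. The term in $\log M$ cannot be dropped in general (Gibbs and Tibshirani, 2025).

The next result is a margin bound in which the dimension enters only at second order.

**Corollary 3.3 (thresholds).** Fix $\gamma\in(0,1]$ and $\alpha\in(0,1)$, and put $\kappa=\kappa(1/\gamma)$. With probability at least $1-\delta$, both statements below hold.

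(a) For all $v\in[0,1]$, $\ P(y=0,\ \hat p>v+\gamma)\le P_n(y=0,\ \hat p>v)+\kappa$.

(b) Let $n_0$ be the number of training observations in class 0, and let $k=\lfloor\alpha n_0-2n\kappa\rfloor$. Let $\hat v$ be the $(k+1)$-th largest fitted probability among them, with $\hat v=1$ if $k<0$. The classifier $\mathbf 1\{\hat p>\hat v+\gamma\}$ has type I error at most $\alpha$.

The order statistic threshold in (b) is that of Zhao et al. (2016), who compute it on a held-out sample. Here the same observations fit the model and set the threshold.

### 3.2 Least squares

The theorem also covers unbounded scores.

**Corollary 3.4.** For least squares with any convex penalty, fix $a>0$ and $\gamma\in(0,1]$. With probability at least $1-\delta$,

$$P\{|y-x^\top\hat\theta|>(1+\gamma)a\}\le P_n\{|y-x^\top\hat\theta|>a\}+\kappa(1/\gamma).$$

## 4 Discussion

We have determined the worst-case optimism of logistic regression up to $\log^2n$, and we do not know which of the logarithms are needed. One comes from the number of scales. The other comes from conditioning a random split on having equal halves.

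Two extensions remain open. The first is whether part (II) of Theorem 2.1 holds without log-concavity of the score. The second is multinomial regression, where our argument stops because it orders the values of a scalar linear predictor. It would also be useful to replace $d$ by an effective dimension for ridge and lasso penalties.

## Appendix A. Technical Lemmas and Proofs

**Proof of Lemma 2.1.** Optimality of $\theta_S$ along the segment towards $\theta_{S'}$, together with convexity of $\Omega$, gives

$$\sum_{i\in S}r_i^S\tau_i+\Omega(\theta_{S'})-\Omega(\theta_S)\ge0.$$

Adding the same inequality with $S$ and $S'$ exchanged gives the upper bound. Each term of the middle sum is nonnegative because $\psi_i$ is nondecreasing. ∎

**Proof of Proposition 2.1.** Suppose that $S\ne S'$ are both consistent. An index $i\in S\setminus S'$ is marked, high at $S$ and low at $S'$. Thus $G_i^S>G_i^{S'}\ge0$, which forces $\tau_i<0$ and $r_i^S>0$. Likewise, each $i\in S'\setminus S$ has $\tau_i>0$ and $r_i^{S'}>0$. The right side of (2.3) is then negative, a contradiction. Hence the events $E_S$ are disjoint. ∎

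**Proof of Lemma 2.2.** Assume $r>0$. Clearly $0\le h(\tau)\le r|\tau|$. For $\tau>0$, the other bound in (a) follows from $r\le\psi(u+\tau)$. For $\tau<0$, it follows from log-concavity, which gives

$$\psi(u-|\tau|)\le\psi_+(u-|\tau|)\le r^2/\psi(u+|\tau|).$$

On $[0,\infty)$, the function $A(\tau)=\log\{\psi(u+\tau)/r\}$ is concave, nondecreasing and zero at the origin. The same holds for $k=r(1-e^{-A})$. Therefore $\lambda k(\tau)\le k(\lambda\tau)\le k(\tau)$, and (b) follows from $h(\tau)=|\tau|k(|\tau|)$. ∎

**Proof of Lemma 2.3.** Consider only indices with $s_i=s_i(\eta)>0$, and let $b_i=\sup\{|x_i^\top\Delta|:H(\Delta)\le\eta\}$. Each such $h_i$ is continuous, even and nondecreasing in $|\tau|$, and it grows at least linearly. Hence $0<b_i<\infty$ and $h_i(b_i)=\eta s_i$.

Put $Q=\sum_i(s_i/b_i^2)x_ix_i^\top$. If $H(\Delta)\le\eta$, Lemma 2.2(b) gives

$$\Delta^\top Q\Delta=\eta^{-1}\sum_i\Big(\frac{x_i^\top\Delta}{b_i}\Big)^2h_i(b_i)\le\eta^{-1}H(\Delta)\le1.$$

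Since $x_i$ lies in the range of $Q$, the Cauchy-Schwarz inequality yields $b_i^2\le x_i^\top Q^+x_i$, where $Q^+$ is the pseudoinverse. Thus $\sum_is_i\le\operatorname{tr}(Q^+Q)\le d$. ∎

**Proof of Proposition 2.2.** Write $q=-t$, and take $c$ small enough that $q\le1/2$. We drop the superscript $S$ when it is clear from the context.

*Step 1: levels.* Let $\zeta_i=\inf\{v:G(z_i,v)>\xi_i\}\in(-\infty,\infty]$. Then $i$ is high at $S$ exactly when $u_i^S>\zeta_i$. The law $\nu_i$ of $\zeta_i$ has density $\partial_uG(z_i,\cdot)$ on $\mathbb R$. Almost surely, (2.1) holds at every finite $\zeta_i$, and $\zeta_i\ne u_i^S$ for all $S$.

For $i\in S$ with $r_i>0$ and $u_i<\zeta_i<\infty$, put $D_i=1-r_i/\psi_i(\zeta_i)$. Let $M_S$ be the set of such indices that are marked. Integrating the first inequality in (2.1) gives, for $r_i>0$ and $0<v<1$,

$$\nu_i\{u_i<\zeta_i<\infty,\ D_i\le v\}\le\min\{1,-\Lambda\log(1-v)\}\le2\Lambda v.\tag{A.1}$$

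In particular, $D_i>0$ almost surely. For $i\in M_S$ we have

$$r_i\tau\le h_i(\tau)/D_i\ \text{ for all }\tau\ge\zeta_i-u_i,\qquad r_i(\zeta_i-u_i)\le K.\tag{A.2}$$

The first inequality follows from (2.4). For the second, let $a=\psi_i'(\zeta_i)/\psi_i(\zeta_i)$. Log-concavity gives $r_i\le\psi_i(\zeta_i)e^{-a(\zeta_i-u_i)}$. Hence $r_i(\zeta_i-u_i)\le\psi_i(\zeta_i)/a\le K$.

*Step 2: separators.* Put $\tilde x_i=(x_i,-\zeta_i)\in\mathbb R^{d+1}$ if $\zeta_i$ is finite, and $\tilde x_i=(0,-1)$ otherwise. Let $\ell_i^S=1$ if $i$ is high at $S$, and $\ell_i^S=-1$ otherwise. Then $\ell_i^S\langle\tilde x_i,(\theta_S,1)\rangle>0$ for all $i$.

Let $\beta_S$ be the vector of least norm that satisfies $\ell_i^S\langle\tilde x_i,\beta\rangle\ge1$ for all $i\in S$. By the optimality conditions and Carathéodory's theorem, $\beta_S$ is a nonnegative combination of at most $d+1$ vectors $\ell_i^S\tilde x_i$ whose constraints are active. Choose their index set $T_S$ by a fixed rule. The same vector $\beta_S$ then solves the problem for every index set between $T_S$ and $S$.

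Let $W_S=\{i:\operatorname{sign}\langle\tilde x_i,\beta_S\rangle\ne\ell_i^S\}$, with $\operatorname{sign}0=-1$. This set is disjoint from $S$. Both $T_S$ and $W_S$ depend on the randomness only through the levels.

*Step 3: isolated sets.* Put

$$e_0=(2048K\Lambda^2N^2)^{-1},\qquad e_1=2NK,\qquad\mathcal E=\{3\cdot2^ke_0:k=0,1,\dots\}\cap(0,6e_1].$$

Then $|\mathcal E|\le C\log(NK\Lambda)$. Call a consistent set $S$ *isolated* if

1. $\sum_{i\in M_S}s_i(\eta)/D_i<1/12$ for every $\eta\in\mathcal E$;
2. $\{\psi_i(\zeta_i)-r_i\}(\zeta_i-u_i)>2e_0$ for every $i\in S$ with a finite level;
3. no index in $T_S\cup W_S$ is marked.

We claim that at most one set is isolated. Suppose that $S\ne S'$ both are. Each $i\in S\setminus S'$ is marked and satisfies $u_i^S<\zeta_i<u_i^{S'}$, and the reverse order holds on $S'\setminus S$. Put

$$R=\sum_{i\in S\setminus S'}(r_i^S)_+|\tau_i|,\qquad R'=\sum_{i\in S'\setminus S}(r_i^{S'})_+|\tau_i|.$$

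By symmetry, assume $R\ge R'$. Lemma 2.1 gives

$$\sum_{i\in S\cap S'}(r_i^{S'}-r_i^S)\tau_i\le2R.\tag{A.3}$$

First suppose $R<e_0$. If some $i\in S\cap S'$ had $\ell_i^S\ne\ell_i^{S'}$, its level would lie between $u_i^S$ and $u_i^{S'}$. By condition 2, its term in (A.3) would exceed $2e_0$. So the two labelings agree on $S\cap S'$, which contains every fixed index.

By condition 3, $T_S$ and $T_{S'}$ consist of fixed indices. Hence $\beta_S$ and $\beta_{S'}$ both solve the least-norm problem on the fixed indices, and they are equal. Condition 3 also says that this vector reproduces both labelings on all marked indices. This is impossible, because the labelings differ on $S\triangle S'$.

Next suppose $R\ge e_0$. Let $\Delta=\theta_{S'}-\theta_S$, and compute $H$ at $S$. Lemma 2.2(a) and (A.3) give $H(\Delta)\le3R$. Put $\lambda=\min\{1,e_1/R\}$, and choose $\eta\in\mathcal E$ with $3\lambda R\le\eta\le6\lambda R$. By Lemma 2.2(b), $H(\lambda\Delta)\le\eta$.

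Every index that contributes to $R$ belongs to $M_S$. If $\lambda\tau_i\ge\zeta_i-u_i$, then (A.2) gives $r_i\lambda\tau_i\le\eta s_i(\eta)/D_i$. Other contributing indices exist only when $\lambda<1$. By (A.2), they then add at most $NK=\lambda R/2$ to $\lambda R$. Condition 1 now yields

$$\lambda R\le\eta\sum_{i\in M_S}\frac{s_i(\eta)}{D_i}+\frac{\lambda R}2<\lambda R.$$

This contradiction proves the claim.

*Step 4: the chance of isolation.* Condition on $E_S$. The indices remain independent, and the condition imposed on each has probability at least $1/4$. For Borel sets $B$, therefore,

$$\mathbb P(\zeta_i\in B\mid E_S)\le4\nu_i(B),\qquad\mathbb P(i\text{ marked},\ \zeta_i\in B\mid E_S)\le2q\,\nu_i(B).\tag{A.4}$$

Given $E_S$ and all the levels, each index is marked with probability $0$, $q$ or $q/(1+q)$.

For condition 1, fix $\eta$. Let $V_i=\min\{1,s_i/D_i\}$ for $i\in M_S$, and $V_i=0$ otherwise. By (A.1) and (A.4),

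$$\mathbb P(V_i>v\mid E_S)\le4q\Lambda\min\{1,s_i/v\},\qquad0<v<1.$$

The first two conditional moments of $V_i$ are thus at most $4q\Lambda s_i\log(e/s_i)$ and $8q\Lambda s_i$. Apply Lemma 2.3, treating the indices with $s_i<1/N$ separately. The sum $\sum_iV_i$ has mean at most $8q\Lambda d\log(eN)$ and variance at most $8q\Lambda d$.

The mean is at most $1/24$ when $c$ is small. If $\sum_iV_i<1/12$, then no term was truncated. By Chebyshev's inequality and a union bound, condition 1 fails with probability at most $4608\,q\Lambda d|\mathcal E|$.

For condition 2, note that (2.1) implies $\partial_uG\le\Lambda\sqrt{K\psi_i'}$. By the Cauchy-Schwarz inequality, the interval between $u_i$ and $v$ has $\nu_i$-mass at most

$$\Lambda\big[K\{\psi_i(v)-r_i\}(v-u_i)\big]^{1/2}.$$

The levels that violate condition 2 form an interval around $u_i$. Its mass is at most $2\Lambda\sqrt{2Ke_0}=1/(16N)$. By (A.4), condition 2 fails with probability at most $1/4$.

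Finally, let $m=11(d+1)\log(N+1)$. The probability that condition 3 fails while $|W_S|\le m$ is at most $q(d+1+m)$. For small $c$, the three bounds sum to at most $1/2$. Hence

$$\mathbb P(E_S)\le2\,\mathbb P(S\text{ is isolated})+2\,\mathbb P(E_S,\ |W_S|>m).\tag{A.5}$$

*Step 5: large sets $W_S$.* This step is the $\epsilon$-net argument of Haussler and Welzl (1987). Condition only on the levels. By Sauer's lemma, homogeneous halfspaces in $\mathbb R^{d+1}$ induce at most $\Phi=(N+1)^{d+1}$ labelings of $\tilde x_1,\dots,\tilde x_N$. For any outcome of the marking, a consistent set is determined by its labeling. So at most $\Phi$ sets are consistent.

If one of them has $|W_S|>m$, then two of the labelings differ on more than $m$ indices, none of which is fixed. Each index is fixed independently with probability at least $1/4$. Consequently,

$$\sum_S\mathbb P(E_S,\ |W_S|>m)\le\Phi\cdot\Phi^2(3/4)^m\le1.$$

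Summing (A.5) over $S$ and using Step 3 gives the bound $4$. ∎

**Proof of Theorem 2.1.** Draw $N=2n$ observations. Let $\mathcal S$ contain the subsets of size $n$ on which a minimizer exists, and let $\theta_S$ be the estimator computed on $S$. We take the expectation of the sum of (2.2) over the data.

All subsets of size $n$ contribute equally, and there are $\binom{2n}n\ge4^n/(2\sqrt n)$ of them. The observations outside $S$ are independent of $\theta_S$. Write $\hat G(z)=G(z,x^\top\hat\theta)$. Whenever Proposition 2.1 or 2.2 applies, we obtain

$$\mathbb E\Big[\mathbf 1\{\hat\theta\text{ exists}\}\,(1-tP\hat G)^n\prod_{i=1}^n\{1+t\hat G(Z_i)\}\Big]\le8\sqrt n.$$

For $|t|\le1/2$, the inequality $\log(1+v)\ge v-v^2$ shows that the product of the $2n$ factors is at least $\exp\{-nt\Gamma(G)-2nt^2\}$. By Markov's inequality, with probability at least $1-\delta$,

$$-\operatorname{sign}(t)\,\Gamma(G)\le2|t|+\frac{\log(8\sqrt n/\delta)}{n|t|}.\tag{A.6}$$

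Both parts of the theorem are trivial if $L>n/4$, so assume otherwise. Taking $t=\sqrt{L/n}$ proves (I).

For (II), we may also assume $\Lambda\le n$. Since $\partial_ug=0$ almost everywhere on $\{\psi_z=0\}$,

$$g(z,u)=g_0(z)+\int_{-\infty}^u\partial_vg\,\mathbf 1\{\psi_z(v)>0\}\,dv-\int_u^\infty\partial_vg\,\mathbf 1\{\psi_z(v)<0\}\,dv,$$

where $|g_0|\le2$. Split $\partial_vg$ into its positive and negative parts. This gives four pieces, each of which satisfies the hypotheses of Proposition 2.2, directly or after reflection.

Part (I) bounds the optimism of each piece from below. For the upper bound, use (A.6) with

$$t=-\min\Big\{\sqrt{L/n},\ \frac c{\Lambda d\log(2nK\Lambda)}\Big\},$$

and note that $\log(2nK\Lambda)\le3\log(nK)$. Hoeffding's inequality controls $g_0$. A union bound over these nine events proves (II). ∎

**Proof of Corollary 3.1.** Clip $p$ to $[1/n,1-1/n]$ before applying $g$. This changes $g$ by at most $\Lambda/n$. Here $\psi'=p(1-p)$ and $|\psi|\le1$, so the first inequality in (2.1) holds. The ratio $\psi^2/\psi'$ equals $p/(1-p)$ or its reciprocal. The clipped criterion therefore belongs to $\mathcal G(\Lambda,n)$, and Theorem 2.1 applies. ∎

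**Proof of Theorem 3.1.** Corollary 3.1 with $\delta=1/n$ gives

$$\mathbb E|\Gamma(g)|\le C(n^{-1/2}+\Lambda d/n)\log^2n.$$

Moreover, $g(z,\sigma(u))-g(z,0)$ is a difference of two functions of the form $\mathbb P(\zeta<u\mid z)$. The sets $\{\zeta<x^\top\theta\}$ have VC dimension at most $d+1$. For a class of VC dimension $V$, the expected uniform deviation is at most $C\sqrt{V/n}$ (Talagrand, 1994). Jensen's inequality gives $\mathbb E|\Gamma(g)|\le C\sqrt{d/n}$, and the upper bound follows.

For the lower bound, let $X$ be uniform on the coordinate vectors of $\mathbb R^d$, and let $Y$ be an independent fair coin. Constrain $\|\theta\|_\infty\le B$ for any $B\ge\log3$. The criterion $y-1/2$ has $\mathbb E|\Gamma|\ge cn^{-1/2}$.

Now let $g$ be $\Lambda(1-2y)(p-1/2)$ clipped to $[-1/4,1/4]$. Its test average is zero. Let $n_j$ be the number of observations at the $j$-th coordinate vector, and let $U_j$ be the sum of $2Y_i-1$ over them. Their fitted probability is their mean label, clipped to an interval that contains $[1/4,3/4]$. Thus

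$$\Gamma(g)=\frac1n\sum_{j:\,n_j>0}\min\Big\{\frac{\Lambda U_j^2}{2n_j},\ \frac{|U_j|}4\Big\}.$$

The Paley-Zygmund inequality gives $\mathbb P\{n_j\ge n/(2d)\}\ge1/8$ and $\mathbb P(U_j^2\ge n_j/2\mid n_j)\ge1/12$. Hence $\mathbb E\Gamma(g)\ge c(d/n)\min\{\Lambda,\sqrt{n/d}\}$. The larger of the two lower bounds is at least $c\varrho$. ∎

**Proof of Corollary 3.2.** Write $r=p-y$. If $0\le w\le1$, both $wr_+$ and $(1-w)r_+$ are outward. Let $b=C\sqrt{\log(Mn/\delta)/n}$. Theorem 2.1(I) and a union bound give

$$-b\le\Gamma(wr_+)=\Gamma(r_+)-\Gamma\{(1-w)r_+\}\le\Gamma(r_+)+b$$

for all $w$ among the positive and negative parts of the $w_k$. Corollary 3.1 bounds $\Gamma(r_+)$. The same argument applies to $r_-$, which proves (a).

For (b), let $A(v)=\Gamma(\mathbf 1\{y=0,\ p>v\})$, so that $\int_0^1A=\Gamma(r_+)$. By Theorem 2.1(I), $A(j/n)\ge-C\sqrt{L/n}$ for all $j\le n$. For $v\in[(j-1)/n,\,j/n]$,

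$$A(v)\ge A(j/n)-P_n\{(j-1)/n<\hat p\le j/n\}.$$

It follows that $\int_0^1|A|\le\Gamma(r_+)+C\sqrt{L/n}+2/n$. This integral bounds the absolute optimism of $\mathbf 1\{y=0\}\{\varphi(0,p)-\varphi(0,0)\}$ for every $\varphi$. Class 1 is symmetric. The remaining term $\varphi(y,y)$ contributes at most $2|(P-P_n)y|$, which Hoeffding's inequality controls. ∎

**Proof of Corollary 3.3.** We may assume $\gamma\ge1/n$, since otherwise $\kappa\ge1$. For $0\le j\le\lceil2/\gamma\rceil$, let $g_j$ be $\mathbf 1\{y=0\}(2p/\gamma-j)$ clipped to $[0,1]$. Apply Corollary 3.1 to these criteria with a union bound. For $j=\lceil2v/\gamma\rceil$, the criterion $g_j$ lies between the two indicators in (a). This proves (a).

Hoeffding's inequality also gives $n_0/n\le P(y=0)+\kappa$. If $k\ge0$, then

$$P(y=0,\ \hat p>\hat v+\gamma)\le k/n+\kappa\le\alpha n_0/n-\kappa\le\alpha P(y=0).$$

If $k<0$, the classifier never predicts 1. ∎

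**Proof of Corollary 3.4.** Rescale the objective so that $\rho_z(u)=(u-y)^2/(2a^2)$. Let $2g$ be $(|u-y|-a)/(\gamma a)$ clipped to $[0,1]$. Then $g\in\mathcal G(1/\gamma,4)$, and $2g$ lies between the two indicators. Apply Theorem 2.1(II). ∎

## Appendix B. About Assumption 2

For the least squares and Huber losses, each part of the score is concave where it is positive, and hence log-concave. For Poisson regression the score is $e^u-y$, and both $\log(e^u-y)$ and $\log(y-e^u)$ are concave on their domains.

For the classification losses it suffices to consider class 0, since class 1 is its mirror image. The exponential loss has score $e^u$. The logistic loss has score $\sigma$, with $(\log\sigma)''=-\sigma(1-\sigma)$. The probit loss has the standard normal hazard rate as its score. The logarithm of this rate has second derivative $-\operatorname{Var}(\xi\mid\xi>u)$, where $\xi$ is standard normal. All three scores are therefore log-concave.

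## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*.

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. *ICML*.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.

Campi, M. C. and Garatti, S. (2023). Compression, generalization and learning. *JMLR* 24.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Duchi, J. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

Efron, B. (1986). How biased is the apparent error rate of a prediction rule? *JASA* 81.

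Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.

Garatti, S. and Campi, M. C. (2026). Learning by compression: Risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

Hanneke, S. and Kontorovich, A. (2021). Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*.

Haussler, D. and Welzl, E. (1987). Epsilon-nets and simplex range queries. *Discrete and Computational Geometry* 2.

Hazan, E., Koren, T. and Levy, K. Y. (2014). Logistic regression: Tight bounds for stochastic and online optimization. *COLT*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

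Jambulapati, A., Lee, J. R., Liu, Y. P. and Sidford, A. (2024). Sparsifying generalized linear models. *STOC*.

Koren, T. and Levy, K. Y. (2015). Fast rates for exp-concave empirical risk minimization. *NeurIPS*.

Langberg, M. and Schulman, L. J. (2010). Universal epsilon-approximators for integrals. *SODA*.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR* 23.

Musco, C., Musco, C., Woodruff, D. P. and Yasuda, T. (2022). Active linear regression for $\ell_p$ norms and beyond. *FOCS*.

Ostrovskii, D. M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics* 15.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.

Szabó, T. and Welzl, E. (2001). Unique sink orientations of cubes. *FOCS*.

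Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability* 22.

Tuza, Z. (1987). Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics* 3.

Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16.

Zhao, A., Feng, Y., Wang, L. and Tong, X. (2016). Neyman-Pearson classification under high-dimensional settings. *JMLR* 17.
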